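# Nonminimizing Limits of Stochastic Gradient Descent on ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that plain minibatch SGD on the squared loss of a ReLU network can converge to a point with a first-order descent direction, for a nonempty open set of data sets. The result holds for every fully connected architecture with biases, scalar output, input dimension $d\ge5$, and at least two hidden layers, the first two of widths at least 3 and 2. The sample size may be any $n\ge 6d+15$, and all parameters are trained. From a suitable open set of initializations, with probability as close to one as desired, the iterates converge to a point that is Clarke-critical but not limiting-critical. This covers every batch size up to $n$, independent sampling, random reshuffling, and all sufficiently small, slowly decreasing Robbins–Monro steps. The labels can come from a teacher of the same architecture. The loss then decreases strictly to zero along the straight segment from the limit to the teacher. For reshuffling and full-batch descent, a second construction needs only one ReLU unit, with $d\ge3$ and $n\ge d+3$. Both constructions are local, and we do not estimate the sizes of the open sets.

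## 1 Introduction

On smooth objectives, sufficiently rich noise keeps stochastic gradient methods away from strict saddles [12]. For ReLU networks, the general convergence theory gives criticality only in a convexified sense [2, 3, 5]. Such a critical point may have a direction along which the loss decreases at a linear rate. Whether training can actually end there is a basic question about SGD.

Davis, Drusvyatskiy, and Jiang [4] (DDJ) and Bianchi, Hachem, and Schechtman [1] proved generic convergence to local minimizers under regularity assumptions that ReLU losses generally violate. Both asked whether regularity could be dropped. Three recent papers [9, 10, 11] show that it cannot, using specially designed planar functions and additive noise that is small compared with the gradient.

Those examples leave the network question open. A network loss has a rigid form, and generic data perturb it much more thoroughly than a linear tilt does. Sampling noise is also as large as the gradient itself. Under independent sampling, any one sample is eventually drawn arbitrarily many times in a row, which a trap based on small perturbations of a bounded orbit cannot be expected to survive. We show that SGD can be trapped nonetheless.

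**Contributions.** Under the size conditions in the abstract, we obtain the following.

- *The usual model and algorithm.* SGD converges to nonminimizing points of fully trained deep ReLU networks on an open set of data sets. No tilt, regularizer, or injected noise is needed.
- *Realizable problems.* The failure occurs on an open set of teacher–student problems, where a straight descent segment joins the limit to a point of zero loss.
- *A trap for every sample sequence.* Two nested kinks with independent normals produce an unbounded region that no minibatch can leave locally. The resulting basin does not shrink with the step size.
- *One unit suffices without replacement.* A different mechanism traps reshuffling and full-batch descent in every architecture, including a single neuron.

**Organization.** Section 2 states the main theorem. Sections 3 to 5 construct the network, the data, and the trap, and Section 6 combines them. Section 7 gives two further results, proved in Appendix A. Section 8 discusses the mechanism and earlier work.

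## 2 Setup and main result

We first describe the training procedure, then formulate the question and answer it.

### 2.1 Networks, subdifferentials, and samplers

Write $t_+=\max\{t,0\}$. A network with input dimension $d$ and hidden widths $d_1,\dots,d_L$ is the scalar function
$$N_\theta=A_{L+1}\circ(\cdot)_+\circ A_L\circ\cdots\circ(\cdot)_+\circ A_1,$$
where $\theta$ lists all weights and biases of the affine maps $A_l$. For data $(x_i,y_i)_{i=0}^{n-1}$, put
$$f_i(\theta)=\tfrac12\big(y_i-N_\theta(x_i)\big)^2,\qquad f=\frac1n\sum_i f_i .$$
We call $y_i-N_\theta(x_i)$ the *residual*. A unit is *active* when its preactivation is positive. Freezing the activation pattern turns $f_i$ into a polynomial, called a *branch*. Backpropagation returns the gradient $g_i(\theta)$ of the current branch.

We use the standard subdifferentials [14]. The Fréchet subgradients at $\theta$ are the vectors $g$ with $f(\theta+u)\ge f(\theta)+\langle g,u\rangle+o(|u|)$. Their limits along sequences tending to $\theta$ form the limiting subdifferential $\partial f(\theta)$. The Clarke subdifferential $\partial_{\rm c}f(\theta)$ is its convex hull. Since $f$ is continuous and piecewise polynomial, $0\notin\partial f(\theta)$ implies that some directional derivative at $\theta$ is negative.

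The recursion is
$$\theta_{k+1}=\theta_k-\alpha_k\Big(\frac1b\sum_{i\in B_k}g_i(\theta_k)+\nu_k\Big).\tag{2.1}$$
Here $B_k$ is a list of $b\le n$ indices, possibly with repetitions. Both $B_k$ and $\nu_k$ are $\mathcal F_{k+1}$-measurable for a filtration $(\mathcal F_k)$, and $\mathbb E[\nu_k\mid\mathcal F_k]=0$. Plain SGD has $\nu_k=0$.

A sampler is *balanced* if there is $m\le n$ with the following property. At every *block time* $k\in\{0,m,2m,\dots\}$, each index occurs $mb/n$ times in $B_k,\dots,B_{k+m-1}$, in conditional expectation given $\mathcal F_k$. Independent uniform sampling is balanced with $m=1$. An *epoch sampler* has $mb=n$ and uses each index exactly once per block. Examples are reshuffling, cyclic order, and the full batch.

An *$\eta$-run* is an instance of (2.1) with a balanced sampler and deterministic steps such that
$$(1-\eta)\alpha_k\le\alpha_{k+1}\le\alpha_k,\qquad \sum_k\alpha_k=\infty,\qquad\sum_k\alpha_k^2\le\eta,\qquad|\nu_k|\le\eta.\tag{2.2}$$
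For $c>0$ and $r\in(1/2,1]$, the steps $c(k+k_0)^{-r}$ qualify once $k_0$ is large.

### 2.2 The target

The following is our formulation, for networks, of the question raised in [1, 4]. It asks only for limiting criticality, which is weaker than local minimality.

**Target statement 2.1** (Generic convergence for ReLU networks). Fix an architecture and $n$. Consider plain SGD with Gaussian initialization, independent sampling, and the power-law steps above. For almost every data set, do bounded trajectories almost surely accumulate only at limiting-critical points?

### 2.3 An open set of counterexamples

**Theorem 2.2** (Nonminimizing limits in deep networks). *Let $L\ge2$, $d\ge5$, $d_1\ge3$, $d_2\ge2$, and $n\ge6d+15$.*

*(i) There is a nonempty open set of data sets with the following property. For every $\delta>0$ there are a nonempty open set $D$ of parameters and $\eta>0$ such that every $\eta$-run with $\theta_0\in D$ converges, with probability at least $1-\delta$, to a point $\theta_\infty$ satisfying*
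$$0\in\partial_{\rm c}f(\theta_\infty),\qquad0\notin\partial f(\theta_\infty).\tag{2.3}$$

*(ii) There is a nonempty open set of tuples $(x_0,\dots,x_{n-1},\theta^\dagger)$ for which the data with labels $y_i=N_{\theta^\dagger}(x_i)$ have this property. Moreover, $D$ and $\eta$ can be chosen so that, on the same event,*
$$t\mapsto f\big((1-t)\theta_\infty+t\theta^\dagger\big)$$
*has negative derivative on $[0,1)$ and vanishes at $t=1$.*

The set $D$ depends on the data and on $\delta$. It does not depend on the batch size, the sampler, or the steps.

**Corollary 2.3** (Failure of the generic guarantee). *For the architectures and sample sizes in Theorem 2.2, target statement 2.1 has a negative answer. If $\theta_0$ has an everywhere positive density and is independent of the sampling and noise, then for each data set above the probability of a nonminimizing limit is bounded below uniformly over all $\eta$-runs, for some $\eta>0$.*

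*Proof.* Take $\delta=1/2$ and condition on $\theta_0$. The probability is at least $\mathbb P(\theta_0\in D)/2$, and a nonempty open set of data sets has positive measure. □

**Proof strategy.** Sample 0 lies on two nested kinks, which make the loss a descending valley with a sharp bend. Any attempt to pass the bend triggers a step of sample 0 that throws the iterate backward. We choose every other sample so that its step, transverse to the kinks, lies in a cone preserving this obstruction. The main difficulty is to reconcile these sign constraints with equilibrium in all remaining parameters and with the existence of a teacher. A separation argument does both.

## 3 Geometry of the network

This section reduces the network to a small model and computes how one sample moves the two kink coordinates.

### 3.1 A reduced model

Let $E$ be the $(3d+8)$-dimensional space of tuples $\vartheta=(\ell_0,\ell_1,\ell_2,\kappa,\beta,\gamma_0,\gamma_1,\gamma_2)$, where the $\ell_j$ are affine functions on $\mathbb R^d$. With $p_j=(\ell_j)_+$, define
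$$R_\vartheta=(\kappa p_0+p_1+p_2+\beta)_+-p_0+\gamma_1p_1+\gamma_2p_2+\gamma_0.\tag{3.1}$$
We call the outer ReLU the *gate*. The base point $\vartheta^*$ is
$$\ell_0=x^{(1)},\quad\ell_1=1+x^{(2)},\quad\ell_2=1+x^{(3)},$$
$$\kappa=3n,\quad\beta=-2,\quad\gamma_0=0,\quad\gamma_1=2-\sigma,\quad\gamma_2=-2,\qquad\text{where }\sigma=1/\kappa .$$
Unless $\vartheta$ is being varied, these symbols denote the base values. Dots denote the components of a direction in $E$.

The distinguished input is $x_0=e_4$. Its two kinks meet where the linear forms
$$\bar X(\vartheta)=\ell_0(x_0),\qquad\bar Y(\vartheta)=\ell_1(x_0)+\ell_2(x_0)+\beta$$
vanish. Put $\psi=1+x^{(4)}$, $z=x^{(5)}$, and $c_0=1-2(1+\sigma)/7>0$. Define three directions by their nonzero components, with $j=1,2$:
$$V_X:\ \dot\ell_0=\psi;\qquad V_Y:\ \dot\ell_j=\psi+\ell_j,\ \ \dot\gamma_j=-\gamma_j,\ \ \dot\beta=1;\qquad V_Z:\ \dot\ell_j=z,\ \ \dot\gamma_0=c_0 .$$
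The pair $(\bar X,\bar Y)$ takes the values $(2,0)$, $(0,7)$, and $(0,0)$ on them.

**Lemma 3.1** (Embedding). *Let $K$ be a bounded neighborhood of $x_0$. Every architecture in Theorem 2.2 has a parameter $\theta^*$ and a smooth submersion $\Theta$ near $\theta^*$ such that $\Theta(\theta^*)=\vartheta^*$ and $N_\theta=R_{\Theta(\theta)}$ on $K$, branch by branch.*

*At $x_0$, unit 0 and the gate have preactivations $X(\theta)$ and $Y(\theta)+w(\theta)X(\theta)_+$, where $w$ is smooth and $w(\theta^*)=\kappa$. The functions $X,Y$ equal $\bar X\circ\Theta,\bar Y\circ\Theta$ up to smooth factors equal to one at $\theta^*$. At $\theta^*$,*
$$D\Theta\,\nabla X=V_X,\qquad D\Theta\,\nabla Y=V_Y.\tag{3.2}$$

*Proof.* Use three first-layer units for $p_0,p_1,p_2$. In the second layer, use the gate and a unit with preactivation $H-p_0+\gamma_1p_1+\gamma_2p_2$, where $H$ makes this at least one on $K$. Pass their sum through one unit in each later layer, with unit weights, and subtract $H$ at the output. Give every other unit zero weights and bias $-1$.

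Near $\theta^*$, only the three first-layer units and the gate can change activity on $K$. The network therefore has the form
$$A\,(wp_0+w_1p_1+w_2p_2+\beta')_++\sum_{j=0}^2t_jp_j+t,$$
with smooth coefficients and $A>0$. Absorbing the positive factors $-t_0,Aw_1,Aw_2$ into $\ell_0,\ell_1,\ell_2$ gives (3.1) and defines $\Theta$. Performing the construction above with variable $\vartheta$ gives an affine right inverse, so $\Theta$ is a submersion. The assertions about $X,Y,w$ follow from the displayed form.

Finally, $1+\langle x,x_0\rangle=\psi$. Thus $\nabla X$ adds $\psi$ to the preactivation of unit 0. Similarly, $\nabla Y$ adds $\psi$ to the preactivations of units 1 and 2, and adds one to each of $w_1,w_2,\beta'$. After the absorption these directions are $V_X$ and $V_Y$. □

### 3.2 Sample moves

For an input $x$ on no kink, let $\phi(x)\in E^*$ be the differential of $\vartheta\mapsto R_\vartheta(x)$ at $\vartheta^*$. Let $a_j$ and $a$ be the activity indicators of unit $j$ and the gate. Then
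$$\phi(x)\Delta=a_0(\kappa a-1)\dot\ell_0+\sum_{j=1}^2a_j\big((a+\gamma_j)\dot\ell_j+\dot\gamma_j\ell_j\big)+a(\dot\kappa p_0+\dot\beta)+\dot\gamma_0.\tag{3.3}$$
With $\Lambda=\sum_{j=1}^2a_j(a+\gamma_j)$, its values on $V_X,V_Y,V_Z$ are
$$\pi_X=a_0(\kappa a-1)\psi,\qquad\pi_Y=a(1+p_1+p_2)+\Lambda\psi,\qquad\pi_Z=c_0+\Lambda z.\tag{3.4}$$
By (3.2), a gradient step on a sample with residual $\rho$ moves $(X,Y)$ at the rate $\rho\pi(x)$, where $\pi=(\pi_X,\pi_Y)$.

At $x_0$ there are four branches, indexed by $(a_0,a)$. Their differentials are
$$\phi_0-a_0\bar X+a(\bar Y+\kappa a_0\bar X),\tag{3.5}$$
where $\phi_0$ belongs to the branch $(0,0)$. The values of $\phi_0$ on $V_X,V_Y,V_Z$ are $0,-2\sigma,c_0$. We give sample 0 the normalized residual $\rho_0=-1$, so its move is
$$u_0=\big(2a_0(1-\kappa a),\ 2\sigma-7a\big).\tag{3.6}$$

The other samples will satisfy $\sum_{i\ge1}\rho_i\phi(x_i)=G$, where
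$$G=\phi_0+\sigma(\bar X+\bar Y),\qquad(GV_X,GV_Y)=(2\sigma,5\sigma).\tag{3.7}$$
Subtracting $G$ from (3.5) gives the linear pieces of the resulting first-order model of the loss:
$$h(X,Y)=(Y+\kappa X_+)_+-X_+-\sigma(X+Y).\tag{3.8}$$
On its valley floor $Y=-\kappa X_+$, we have $h=-\sigma X$.

## 4 Training data with one-sided moves

We now find samples whose moves all lie in the open cone
$$\mathcal C=\{(X,Y):Y>X_+\}.$$

### 4.1 Equilibrium and a teacher direction

Set
$$\Delta^\circ=\tfrac12V_X-\tfrac{\kappa+1}7V_Y+V_Z.$$
The values computed above give
$$\bar X\Delta^\circ=1,\qquad\bar Y\Delta^\circ=-\kappa-1,\qquad\phi_0\Delta^\circ=1,\qquad G\Delta^\circ=0.\tag{4.1}$$

We use eight open activation cells in input space. Each is nonempty and is defined by conditions on $\ell_0,\ell_1,\ell_2$ alone.

| Cell | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| Active units | 1 | 1 | 2 | 2 | 1, 2 | 0, 1 | 0, 2 | 0, 2 |
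| Gate $a$ | 0 | 1 | 0 | 1 | 1 | 0 | 0 | 1 |
| $\Lambda$ | $\gamma_1$ | $1+\gamma_1$ | $-2$ | $-1$ | $\gamma_1$ | $\gamma_1$ | $-2$ | $-1$ |

Call $(x,\rho)$ *admissible* if $x$ lies in one of these cells, $\phi(x)\Delta^\circ=0$, and $\rho\pi(x)\in\mathcal C$. Let $E_0\subset E^*$ be the annihilator of $\Delta^\circ$.

**Lemma 4.1** (One-sided equilibrium). *There are $n-1$ admissible pairs $(\bar x_i,\bar\rho_i)$ such that the $\phi(\bar x_i)$ span $E_0$ and $\sum_i\bar\rho_i\phi(\bar x_i)=G$.*

*Proof.* We first show that $G$ is interior, relative to $E_0$, to the convex cone generated by the admissible $\rho\phi(x)$. Otherwise, separation gives $\Delta\notin\mathbb R\Delta^\circ$ such that $G\Delta\le0$ and $F(x):=\phi(x)\Delta$ satisfies $\rho F(x)\ge0$ for every admissible pair. We use $\ell_0,\ell_1,\ell_2,\psi,z,x^{(6)},\dots,x^{(d)}$ as affine coordinates.

*The form of $F$ on cells 1–7.* By (3.4), on each of these cells $\pi$ equals $\pi_Y$ times a fixed vector of $\mathcal C$. That vector is $(0,1)$, $(-1/\gamma_1,1)$, or $(1/2,1)$. Admissibility therefore means $\phi(x)\Delta^\circ=0$ and $\rho\pi_Y>0$.

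Since $\Lambda\ne0$, the equations $\pi_Y=0$ and $\phi(x)\Delta^\circ=0$ can be solved for $\psi$ and $z$. They define an affine subspace of codimension two that meets the cell. Approaching it with both signs of $\pi_Y$ shows that $F$ vanishes there. Hence, as an affine function on each of cells 1–7,
$$F\in\operatorname{span}\{\pi_Y,\pi_Z\}.\tag{4.2}$$

*Units 1 and 2.* Let $m_j$ and $r_j$ be the coefficients of $\psi$ and $z$ in $\dot\ell_j$. By (3.3) and (4.2), $F=m_j\pi_Y+r_j\pi_Z$ on both cells where unit $j$ alone is active. The formula for $F$ on cell 5 is the sum of its formulas on cells 2 and 4, minus $\dot\beta+\dot\gamma_0$. Its coefficients of $\ell_1$ and $\ell_2$ are thus $m_1$ and $m_2$, and (4.2) forces $m_1=m_2$.

Temporarily subtract $m_1V_Y+r_2V_Z$ from $\Delta$, which preserves (4.2). Now $F=0$ on cells 3 and 4, and $F=r\pi_Z$ on cells 1 and 2, with $r=r_1-r_2$. The first pair of identities gives
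$$\dot\ell_2=-\dot\beta,\qquad\dot\gamma_2=0,\qquad\dot\gamma_0=-2\dot\beta.$$
The second gives
$$\dot\ell_1=rz-\dot\beta,\qquad\dot\gamma_1=0,\qquad rc_0=-(\gamma_1+2)\dot\beta .$$
On cell 5 we obtain $F=rc_0+\dot\beta+r(1+\gamma_1)z$. This must be a multiple of $c_0+\gamma_1z$, so $rc_0=\gamma_1\dot\beta$. Consequently $r=\dot\beta=0$, and only $\dot\ell_0$ and $\dot\kappa$ can be nonzero.

*Unit 0.* On cells 6 and 7 we now have $F=-\dot\ell_0$. By (4.2), this function belongs to both $\operatorname{span}\{\psi,c_0+\gamma_1z\}$ and $\operatorname{span}\{\psi,c_0-2z\}$. It is therefore a multiple of $\psi$.

Restoring the subtracted terms, the original direction has the form
$$\Delta=\mu_XV_X+\mu_YV_Y+r_2\Delta^\circ+\dot\kappa\,e_\kappa,$$
where $e_\kappa$ is the coordinate direction of $\kappa$.

*Cell 8.* Here $\pi=((\kappa-1)\psi,\,1+\ell_2-\psi)$. Thus $\pi\in\mathcal C$ when $\psi=0$, and $-\pi\in\mathcal C$ when $\psi>1+\ell_2$. After solving for $z$, both signs of $\rho$ occur in admissible pairs. Increasing $\ell_0$ preserves admissibility, and at admissible inputs $F=\langle\mu,\pi\rangle+\dot\kappa\ell_0$. Letting $\ell_0\to\infty$ gives $\dot\kappa=0$.

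It follows that $\mu\ne0$. Cells 1 and 7 give $\langle\mu,(0,1)\rangle\ge0$ and $\langle\mu,(1,2)\rangle\ge0$. Since $(2,5)=(0,1)+2(1,2)$, equations (3.7) and (4.1) yield $G\Delta=\sigma\langle\mu,(2,5)\rangle>0$. This contradiction proves interiority.

Choose a basis of $E_0$ among the generators, and subtract a small positive multiple of its sum from $G$. By Carathéodory's theorem, the remainder is a positive combination of at most $3d+7$ generators. This uses at most $6d+14\le n-1$ pairs. Splitting a pair into two copies with half its residual increases the number as needed. □

**Lemma 4.2** (Teacher direction). *There are inputs $x_1,\dots,x_{n-1}$ in the eight cells, numbers $\rho_i$, and $\Delta\in E$ such that:*

1. *$u_i:=\rho_i\pi(x_i)\in\mathcal C$ for $i\ge1$, and $\sum_{i\ge1}\rho_i\phi(x_i)=G$;*
2. *no nonzero vector of $\ker\bar X\cap\ker\bar Y$ is annihilated by all the $\phi(x_i)$;*
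3. *$\phi(x_i)\Delta=\rho_i$ for $i\ge1$, and $(\phi_0-\bar X)\Delta=\rho_0=-1$;*
4. *$\bar X\Delta>0>(\bar Y+\kappa\bar X)\Delta$.*

*Proof.* The forms $G$ and $\phi_0-\bar X$ are distinct, and both equal one on the $\gamma_0$ direction. They are therefore independent. For $\rho\in\mathbb R^{n-1}$, choose $\Delta'(\rho)$ smoothly so that
$$(\phi_0-\bar X)\Delta'=-1,\qquad G\Delta'=|\rho|^2.$$

For $(\rho,t)$ near $(\bar\rho,0)$, define $x_i\in\bar x_i+\mathbb Re_5$ by
$$\phi(x_i)(\Delta^\circ+t\Delta')=t\rho_i .$$
This equation is affine in $z$ with coefficient $\Lambda+O(t)\ne0$. Its solution is smooth and equals $\bar x_i$ at $t=0$.

Put $\Phi(\rho,t)=\sum_i\rho_i\phi(x_i)-G$. By construction, $\Phi$ annihilates $\Delta^\circ+t\Delta'$. Fix a complement of $\mathbb R\Delta^\circ$ in $E$. The restriction of $\Phi$ to this complement vanishes at $(\bar\rho,0)$, and its $\rho$-derivative there is surjective by Lemma 4.1. The implicit function theorem makes that restriction vanish along a curve $\rho(t)\to\bar\rho$. For small $t$ it follows that $\Phi=0$.

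Take a small $t>0$ and $\Delta=t^{-1}\Delta^\circ+\Delta'$. The cone condition and item 2 hold at $t=0$ and are open conditions. Items 3 and 4 follow from (4.1). □

### 4.2 The critical manifold

The next definition lists what the convergence argument needs from the loss.

**Definition 4.3.** A point $\hat\theta$ is a *rest point with normal coordinates $s$* if $s$ is a smooth submersion near $\hat\theta$, $s(\hat\theta)=0$, and the following hold locally on $\mathcal M=\{s=0\}$.

- (H1) Every branch of $f_i$ occurring near $\hat\theta$ agrees with $f_i$ on $\mathcal M$.
- (H2) There are coordinates $(\tau,\omega)$ on $\mathcal M$, centered at $\hat\theta$, in which $f=f(\hat\theta)+|\tau|^2$.

We write $\mathcal Z=\{\theta\in\mathcal M:\tau=0\}$.

Fix the output of Lemma 4.2, and apply Lemma 3.1 with a ball containing all the inputs in its interior. Choose $\tilde\Delta$ with $D\Theta(\theta^*)\tilde\Delta=\Delta$. By item 4, this direction enters the branch $(1,0)$ at $x_0$. Item 3 then gives
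$$N_{\theta^*+\varepsilon\tilde\Delta}(x_i)=N_{\theta^*}(x_i)+\varepsilon\rho_i+O(\varepsilon^2)\qquad(0\le i<n).$$

Call a data set *$\varepsilon$-close* if its inputs are at distance less than $\varepsilon^2$ from the $x_i$, and its labels differ by less than $C_0\varepsilon^2$ from $N_{\theta^*}(x_i)+\varepsilon\rho_i$. We choose $C_0$ large enough that labeling such inputs by any teacher with
$$|\theta^\dagger-\theta^*-\varepsilon\tilde\Delta|<\varepsilon^2\tag{4.3}$$
gives an $\varepsilon$-close data set. From now on, the kink coordinates are evaluated at the perturbed input of sample 0. Constants in $O(\varepsilon)$ and $O(\varepsilon^2)$ are independent of $\varepsilon$ and of the data set.

**Proposition 4.4** (Criticality gap). *For all sufficiently small $\varepsilon$, every $\varepsilon$-close data set has a rest point $\hat\theta=\theta^*+O(\varepsilon^2)$ with normal coordinates $s=(X,Y)$. In the ball $|\theta-\hat\theta|<\varepsilon^2$,*
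$$-Ds(\theta)\,g_i(\theta)=\varepsilon\big(u_i+O(\varepsilon)\big)\qquad(0\le i<n),\tag{4.4}$$
*where $u_0$ is given by (3.6) for the current branch. Every point of $\mathcal Z$ in this ball satisfies (2.3). For labels generated by a teacher satisfying (4.3), each such point also has the segment property in Theorem 2.2(ii).*

*Proof.* Only sample 0 changes branch near $\theta^*$, and its branches agree on $\{X=Y=0\}$. This is (H1).

Restrict the reduced loss to the subspace $\{\bar X=\bar Y=0\}$, and consider the point nearest to $\vartheta^*$. Since $G-\phi_0=\sigma(\bar X+\bar Y)$, the gradient there is $O(\varepsilon^2)$. The residuals are $O(\varepsilon)$, so item 2 of Lemma 4.2 makes the Hessian uniformly positive definite. The inverse function theorem gives a nondegenerate local minimizer $\hat\vartheta=\vartheta^*+O(\varepsilon^2)$. Let $\hat\theta$ be its image under the right inverse of $\Theta$. The Morse lemma and the submersion property give (H2).

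In the stated ball, the residuals are $\varepsilon\rho_i+O(\varepsilon^2)$. This proves (4.4). It also shows that the differential of each branch of $f$ is $\varepsilon/n$ times the corresponding linear piece of $h$, composed with $Ds$, up to $O(\varepsilon^2)$.

At a point of $\mathcal Z$, all four branch gradients are normal to $\mathcal M$, and each is a limit of ordinary gradients. Three of the gradients of $h$ are
$$(-\sigma,-\sigma),\qquad(-\sigma,1-\sigma),\qquad(\kappa-1-\sigma,1-\sigma).$$
Their triangle contains zero in its interior, and this persists under small perturbations. Hence $0\in\partial_{\rm c}f$.

Both pieces of $h$ with $a_0=0$ have derivative $-\sigma$ along $(1,0)$. Both pieces with $a_0=1$ have derivative $-\sigma$ along $(1,-\kappa)$. Lift the first direction through $Ds$ where $X<0$, and the second where $X\ge0$. At every point of the ball, $f$ then has derivative at most $-\varepsilon\sigma/(2n)$ in a direction of bounded length. Fréchet subgradients are therefore bounded away from zero, and $0\notin\partial f$.

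Finally, consider the segment from a point of $\mathcal Z$ in the ball to $\theta^\dagger$. Its velocity is $\varepsilon(\tilde\Delta+O(\varepsilon))$. By item 4, $X$ increases from zero and $Y+wX$ decreases from zero, so sample 0 stays in the branch $(1,0)$. With $\rho=(\rho_0,\dots,\rho_{n-1})$, the residual vector satisfies $r'(t)=-\varepsilon(\rho+O(\varepsilon))$ and $r(1)=0$. Therefore
$$\frac{df}{dt}=\frac1n\langle r,r'\rangle=-\frac{(1-t)\varepsilon^2}{n}\big(|\rho|^2+O(\varepsilon)\big)<0\qquad(0\le t<1).\qquad\square$$

## 5 The unbounded trap

We first prove a deterministic invariant for the rescaled normal coordinates. We then show how control of those coordinates gives convergence of all the parameters.

### 5.1 A region preserved by every minibatch

Let
$$S=\{Y-X\ge-8\}\ \cup\ \{Y\ge-8,\ Y-X\ge-12\}.$$

**Lemma 5.1** (Pathwise invariant). *There is $\mu>0$ with the following property. Let $Z=(X,Y)\in S$ and $w\ge8$. Evaluate $u_0$ with $a_0=\mathbf 1_{X>0}$ and $a=\mathbf 1_{Y+wX_+>0}$. For every list $B$ of $b\le n$ indices, every $|e|\le\mu/4$, and every $1\le\zeta\le1+\mu/24$,*
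$$\zeta\Big(Z+\frac1b\sum_{i\in B}u_i+e\Big)\in S.$$
*Moreover, $h(Z)\ge c|Z|-C$ on $S$ for some $c,C>0$.*

*Proof.* Choose $0<\mu\le2\sigma/n$ such that $u_i-(0,\mu)\in\mathcal C$ for all $i\ge1$. We claim that $Z+b^{-1}\sum_Bu_i\in S+(0,\mu)$.

Since $S+\overline{\mathcal C}\subset S$, the claim is immediate if sample 0 is absent. Otherwise, it has weight $t\in[1/n,1]$, and it suffices to treat $(X',Y')=Z+tu_0$.

- *Branch $(0,0)$.* The move is $(0,2\sigma t)$, and $2\sigma t\ge\mu$.
- *Branch $(0,1)$.* Here $X\le0<Y$, so $Y'-X'\ge-7$.
- *Branch $(1,0)$.* Membership in $S$ and $X>0$ give $Y\ge-8$. Since $Y+wX\le0$, we have $X\le1$. Hence $Y'\ge-8+\mu$ and $Y'-X'\ge-11$.
- *Branch $(1,1)$.* The difference $Y-X$ increases by at least $t(2\kappa-9)\ge5$, so $Y'-X'\ge-7$.

This proves the claim. Adding $e$ changes $Y$ and $Y-X$ by at most $\mu/2$. Multiplication by $\zeta$ uses at most the remaining margin $\mu/2$.

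On the half-plane $Y\ge X$, the function $h$ is linear between the consecutive rays $(1,1)$, $(0,1)$, $(-1,0)$, $(-1,-1)$. Its values there are $\kappa-2\sigma$, $1-\sigma$, $\sigma$, $2\sigma$, all positive. The last assertion follows because $h$ is Lipschitz and $S$ lies within bounded distance of that half-plane. □

### 5.2 From normal control to convergence

Fix a rest point $\hat\theta$ and a sufficiently small radius $\varrho>0$. Let $T$ be the first block time at which $|\theta_k-\hat\theta|\ge\varrho$. For small $\eta$, the iterates up to time $T$ stay within $2\varrho$ of $\hat\theta$.

Write $s_k=s(\theta_k)$ and $q_k=\alpha_k^2+\alpha_k-\alpha_{k+m}$. The sum of $q_k$ over block times is at most $\eta+\sqrt\eta$. An iterate moves by $O(\alpha_k)$ within a block. Thus, for Lipschitz functions $\chi_i$ and block times $k<T$, balance gives
$$\mathbb E\Big[\sum_{l=k}^{k+m-1}\frac{\alpha_l}b\sum_{i\in B_l}\chi_i(\theta_l)\,\Big|\,\mathcal F_k\Big]=\frac{m\alpha_k}n\sum_i\chi_i(\theta_k)+O(q_k).\tag{5.1}$$

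**Proposition 5.2** (Convergence near a rest point). *Fix a positive definite quadratic form $Q$ and $c,C,\delta>0$. If $\eta$ and $|\theta_0-\hat\theta|$ are sufficiently small, then every $\eta$-run satisfying*
$$\mathbb E[Q(s_{k+m})-Q(s_k)\mid\mathcal F_k]\le-c\alpha_k|s_k|+Cq_k\tag{5.2}$$
*at all block times $k<T$ converges, with probability at least $1-\delta$, to a point of $\mathcal Z$ within distance $\varrho$ of $\hat\theta$.*

*Proof.* Replace $\omega$ by its composition with the nearest-point projection onto $\mathcal Z$. The gradients of $\omega$ and $\tau$ on $\mathcal M$ are then orthogonal along $\mathcal Z$. By (H2),
$$|\nabla_{\mathcal M}f|^2\ge c'|\tau|^2,\qquad\langle\nabla_{\mathcal M}\omega,\nabla_{\mathcal M}f\rangle=O(|\tau|^2).\tag{5.3}$$

Extend functions on $\mathcal M$ by composing with the nearest-point projection $P$ onto $\mathcal M$. Then $(s,\tau,\omega)$ are local coordinates. For a smooth function $\varphi$ extended in this way, (H1) gives
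$$\langle\nabla\varphi,g_i\rangle(\theta)=\langle\nabla_{\mathcal M}\varphi,\nabla_{\mathcal M}f_i\rangle(P\theta)+O(|s(\theta)|).$$
Indeed, equality holds on $\mathcal M$ for each of the finitely many smooth branches. Taylor's formula, centering of $\nu_k$, and (5.1) yield
$$\mathbb E[\varphi(\theta_{k+m})-\varphi(\theta_k)\mid\mathcal F_k]=-m\alpha_k\langle\nabla_{\mathcal M}\varphi,\nabla_{\mathcal M}f\rangle(P\theta_k)+O(\alpha_k|s_k|+q_k).\tag{5.4}$$

Apply this to $\varphi=|\tau|^2$ and add a large multiple $A$ of (5.2). With $U=|\tau|^2+AQ(s)$ and suitable $c'',C''>0$, the process
$$W_k=U(\theta_{k\wedge T})+c''\sum_{l<k\wedge T}\alpha_l\big(|\tau_l|^2+|s_l|\big)+C''\sum_{l\ge k\wedge T}q_l$$
is a nonnegative supermartingale. All indices here are block times. Its initial value tends to zero as $\theta_0\to\hat\theta$ and $\eta\to0$.

Next apply (5.4) to the components of $\omega$. By (5.3), $\omega_{k\wedge T}-\omega_0$ is the sum of a martingale with second moment $O(\eta)$ and a process with total variation $O(\sup_kW_k+\sqrt\eta)$.

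The maximal inequalities now show that, with probability at least $1-\delta$, all three coordinates stay small enough to keep $|\theta_{k\wedge T}-\hat\theta|<\varrho/2$. On this event $T=\infty$. Martingale convergence shows that $\omega_k$ and $U(\theta_k)$ converge there almost surely, and that $\sum_k\alpha_k(|\tau_k|^2+|s_k|)$ is finite. Since $\sum_k\alpha_k=\infty$, the limit of $U$ is zero. Displacements within blocks tend to zero, so the whole sequence converges. □

## 6 Proof of the main theorem

It remains to check that the actual recursion preserves $S$ and satisfies (5.2).

*Proof of Theorem 2.2.* Fix a small $\varepsilon$. The open set in (i) consists of the $\varepsilon$-close data sets. The open set in (ii) consists of the same inputs together with the teachers in (4.3).

Take such a data set and its rest point from Proposition 4.4. Choose $\varrho<\varepsilon^2/2$ as in Section 5.2, and require $\eta\le\varepsilon^4$. Before time $T$, equation (4.4) and Taylor's formula give
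$$s_{k+1}=s_k+\varepsilon\alpha_k\Big(\frac1b\sum_{i\in B_k}u_i+e_k\Big),\qquad e_k=O(\varepsilon).\tag{6.1}$$

For a radius $\varrho'$ to be chosen, let
$$D=\{\theta:|\theta-\hat\theta|<\varrho',\ Y(\theta)>X(\theta)\}.$$
This set is open and nonempty. If $\theta_0\in D$, then $Z_k=s_k/(\varepsilon\alpha_k)$ starts in $S$, whatever the value of $\alpha_0$. For small $\varepsilon$, Lemma 5.1 applies to (6.1) with $\zeta=\alpha_k/\alpha_{k+1}$ and $w=w(\theta_k)$. Hence $Z_k\in S$ up to time $T$, and homogeneity gives
$$h(s_k)\ge c|s_k|-C\varepsilon\alpha_k.\tag{6.2}$$

Take $Q(X,Y)=X^2/4+Y^2/14$, and define the Lipschitz functions
$$\chi_0=X_+-(Y+\kappa X_+)_++\tfrac{2\sigma}7Y,\qquad\chi_i=\langle\nabla Q,u_i\rangle\quad(i\ge1).$$
Since $w=\kappa+O(\varepsilon^2)$, formula (3.6) gives $\langle\nabla Q(s),u_0\rangle=\chi_0(s)+O(\varepsilon|s|)$. By (3.7), $\sum_i\chi_i=-h$. Equations (6.1) and (5.1) therefore imply
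$$\mathbb E[Q(s_{k+m})-Q(s_k)\mid\mathcal F_k]=\varepsilon m\alpha_k\Big(-\frac{h(s_k)}n+O(\varepsilon|s_k|)\Big)+O(q_k).$$

For small $\varepsilon$, combining this with (6.2) gives (5.2), with constants independent of the run. Choose $\varrho'$ and $\eta$ by Proposition 5.2. With probability at least $1-\delta$, the iterates converge to a point of $\mathcal Z$ within $\varrho$ of $\hat\theta$. Proposition 4.4 supplies (2.3) and the segment property. □

## 7 Further consequences

We record a result for arbitrary architectures and a version with coercive objectives. Appendix A contains both proofs.

### 7.1 Reshuffling and full-batch descent

**Theorem 7.1** (One unit suffices for epoch samplers). *Let $L\ge1$, let the widths be arbitrary, and let $d\ge3$ and $n\ge d+3$. There is a nonempty open set of data sets with the following property. For every $\delta>0$ there is $\eta>0$ such that, for every step sequence satisfying (2.2) and every $b$ dividing $n$, there is a nonempty open set of initial points from which every $\eta$-run with an epoch sampler converges, with probability at least $1-\delta$, to a point satisfying (2.3).*

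In particular, deterministic full-batch descent converges to such a point. Here the initial set depends on $\alpha_0/b$, and we make no claim that the labels are realizable.

### 7.2 Coercive objectives and generic tilts

**Corollary 7.2** (An open set of tilts). *Fix a data set constructed in Section 6 and any $\lambda>0$. For a nonempty open set of vectors $v$, the conclusion of Theorem 2.2(i) holds after adding $\frac\lambda2|\theta|^2-\langle v,\theta\rangle$ to every $f_i$.*

With the full batch and small uniform noise, this gives a counterexample to the DDJ conjecture whose objective is a coercive, regularized network loss.

## 8 Interpretation and related work

### 8.1 Why sampling does not force escape

The model (3.8) descends through the origin along its valley floor. An iterate arriving from $X<0$ lies only $O(\alpha_k)$ below that floor. Beyond the bend, the floor drops so steeply that the iterate soon lies above it, where one step of sample 0 sends it back.

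The other samples can move the iterate arbitrarily far on the scale $\alpha_k$, but only in directions that preserve $S$. Their individual gradients are not small compared with the mean gradient along $\mathcal M$, which tends to zero. They nevertheless never supply the downward move needed to enter the outgoing valley.

### 8.2 Relation to prior work

The idea of rescaling by the step size and finding a pathwise invariant comes from [11]. The core function there equals
$$7|x|+2|y|-\tfrac32|y-2x|-\tfrac32|y+2x|,$$
so four kinks meet at one point of the plane. Li and Hu [10] and J. Li [9] use cycles of the rescaled map near a conical singularity. All three invariants are bounded. Our deep-network invariant is unbounded and tolerates arbitrary sample sequences. In both of our constructions, the active kinks satisfy the linear independence kink qualification of Griewank and Walther [7]. Li and Hu also show that nondegenerate Gaussian noise avoids any prescribed point that is not limiting-critical. Such noise is excluded by (2.2).

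The bend in (3.8) resembles the corners of Nesterov's nonsmooth Chebyshev–Rosenbrock function. Gürbüzbalaban and Overton [8] identified its nonminimizing Clarke-critical points and observed numerical methods approaching them. Tian and So [15] describe the gaps between stationarity notions for shallow ReLU losses and study how to test them. The additional steps here are a proof of attraction for SGD and a realization in fully trained networks on open sets of data.

Proposition 5.2 combines established tools: projection onto an active manifold [1, 4], local analysis near a manifold of minima [6], and the supermartingale method of Robbins and Siegmund [13].

### 8.3 Scope

Our examples use squared loss and SGD without momentum or preconditioning. Units outside the construction are inactive on the data. In Theorem 2.2, the positive limiting loss is small. We do not claim that these traps are likely under standard initialization, so the results are compatible with high-probability guarantees for very wide networks. We make no assertion about independent sampling with one hidden layer, or about weight decay without a tilt.

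## 9 Conclusion

For the deep architectures of Theorem 2.2, Clarke criticality of SGD limits cannot be upgraded to limiting criticality by assuming generic data, realizable labels, random initialization, or small steps. For reshuffling and full-batch descent, generic data already fail to give that upgrade for one ReLU unit.

## A Proofs of the further consequences

The first two subsections prove Theorem 7.1, using fresh data and a fresh small parameter $\varepsilon$. The last proves Corollary 7.2.

### A.1 A three-kink oscillator

Let $\Gamma=\begin{pmatrix}2&-1\\-1&2\end{pmatrix}$. Consider a state $(\xi,o)\in\mathbb R\times\mathbb R^2$ and the following moves.

| Sample | Acts when | Change of $\xi$ | Change of $o$ |
|---|---|---|---|
| 0 | $\xi>0$ | $-1$ | $0$ |
| 1 | $\xi>o_1$ | $9\varepsilon$ | $-9\varepsilon^2\Gamma e_1$ |
| 2 | $\xi>o_2$ | $90\varepsilon$ | $-90\varepsilon^2\Gamma e_2$ |
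| 3 | always | $2\varepsilon$ | $2\varepsilon^2\Gamma(6,30)^\top$ |
| 4 | always | $-\varepsilon$ | $-\varepsilon^2\Gamma(6,30)^\top$ |

Other samples do nothing. A batch adds its moves, evaluated at the current state. Each epoch uses every sample once, and we allow additive errors of total norm at most $\varepsilon^3$ per epoch.

**Lemma A.1** (Confinement). *For small $\varepsilon$, there is a nonempty open set of initial states from which all such trajectories remain in one bounded set.*

*Proof.* Define
$$t_0=1+o_1,\qquad t_1=\frac{o_2-o_1}{10},\qquad t_2=-\frac{o_2}{100}.$$
All three equal $1/111$ at $o^*=(-110/111,-100/111)$. Direct calculation gives
$$\Gamma\begin{pmatrix}9(t_1+t_2)-6(t_0+t_1+t_2)\\90t_2-30(t_0+t_1+t_2)\end{pmatrix}=J(o-o^*),\qquad J=\begin{pmatrix}14.4&4.14\\-47.7&-7.47\end{pmatrix}.\tag{A.1}$$
The trace of $J$ is $6.93$ and its determinant is $89.91$, so both eigenvalues have positive real part. For some Euclidean norm and $c>0$, the matrix $I-\varepsilon J$ therefore contracts by the factor $1-c\varepsilon$ when $\varepsilon$ is small. In that norm, fix a closed ball $\mathcal O$ centered at $o^*$ and contained in $\{-1<o_1<o_2<0\}$.

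A *sweep* starts with $|\xi+1|\le300\varepsilon$ and $o\in\mathcal O$, and ends with the next batch in which sample 0 acts. Each complete epoch before that batch increases $\xi$ by at least $\varepsilon/2$. Within an epoch, samples 1–4 move $\xi$ forward by at most $101\varepsilon$ and backward by at most $\varepsilon$.

An epoch starting with $\xi>2\varepsilon$ must therefore end the sweep. The last epoch starts with $\xi\le104\varepsilon$, and the sweep ends with $|\xi+1|\le300\varepsilon$. It lasts $O(1/\varepsilon)$ epochs. During it, $o$ moves by $O(\varepsilon)$ and the errors total $O(\varepsilon^2)$.

Except for $O(1)$ epochs near the thresholds and endpoints, each epoch lies wholly in one of the intervals $(-1,o_1)$, $(o_1,o_2)$, $(o_2,0)$. The respective advances are $\varepsilon$, $10\varepsilon$, and $100\varepsilon$, up to the errors. The numbers of epochs in these intervals are thus $t_j/\varepsilon+O(1)$, with $t_j$ evaluated at the start of the sweep.

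Summing the moves and using (A.1), the final value $o'$ satisfies
$$o'-o^*=(I-\varepsilon J)(o-o^*)+O(\varepsilon^2).$$
For small $\varepsilon$, it belongs to $\mathcal O$. Each sweep therefore ends at an allowed start for the next, and the allowed starts have nonempty interior. □

### A.2 Realization by one unit

*Proof of Theorem 7.1.* Fix $\varepsilon<1/37$ as in Lemma A.1. Let $\theta^*$ compute $(x^{(3)})_+$ with one first-layer unit. If there are later hidden layers, add one, pass the result through them with unit weights, and subtract one at the output. Keep all other units strictly inactive. As in Lemma 3.1, the network factors locally through a submersion onto the model $\ell(x)_++\gamma_0$.

Take $x_0=0$, and choose $x_1,x_2\in\operatorname{span}\{e_1,e_2\}$ with Gram matrix $\varepsilon\Gamma$. With $\bar x=-6x_1-30x_2$, set
$$x_3=\bar x+e_3,\qquad x_4=\bar x+2e_3,\qquad x_5=-e_3.$$
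The remaining inputs are $e_3+e_j$ for $4\le j\le d$, followed by copies of $e_3$. Choose labels giving the residuals
$$(\rho_0,\dots,\rho_5)=(-1,\ 9\varepsilon,\ 90\varepsilon,\ 2\varepsilon,\ -\varepsilon,\ 1-100\varepsilon),$$
and zero residuals for the remaining samples.

For $j=0,1,2$, let $s_j$ be the unit's preactivation at $x_j$. These functions have independent gradients. On $\{s=0\}$, the reduced parameters are $\gamma_0$ and the coefficients of $x^{(3)},\dots,x^{(d)}$ in $\ell$. The reduced loss is locally a strictly convex quadratic in them. It is stationary at the base point because $\sum_i\rho_i=0$ and $\rho_3+2\rho_4=0$. Thus $\theta^*$ is a rest point, and every nearby data set has a nearby rest point $\hat\theta$.

Since $\bar x=37x_0-6x_1-30x_2$ is an affine combination, the first-order model of $nf$ is
$$(s_0)_+-37\varepsilon s_0+\varepsilon\big(6s_1-9(s_1)_+\big)+\varepsilon\big(30s_2-90(s_2)_+\big).$$
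Its eight gradients are the vertices of a box containing zero in its interior. Moving $s_1$ away from zero decreases it at a rate of at least $3\varepsilon$. As in Proposition 4.4, these two facts give (2.3) on $\mathcal Z$ near $\hat\theta$, for all sufficiently close data sets.

At the base point, an active sample $i$ changes $s_j$ at the rate $\rho_i(1+\langle x_i,x_j\rangle)$. In the variables
$$\xi=\frac{b\,s_0(\theta_k)}{\alpha_k},\qquad o_j=\frac{b\,(s_0-s_j)(\theta_k)}{\alpha_k},$$
these are exactly the moves of Section A.1. While $(\xi,o)$ remains in the bounded set of Lemma A.1, the errors come from the data perturbation, the distance to $\theta^*$, the step ratio, and $\nu_k$. They total less than $\varepsilon^3$ per epoch if the data are close enough and $\varrho,\eta$ are small enough.

Choose $\theta_0$ near $\hat\theta$ with its rescaled state in the open set of Lemma A.1. Such points form a nonempty open set when $\eta$ is small. Induction gives $|s(\theta_k)|\le C\alpha_k$ up to time $T$. This bound implies (5.2) with $Q=|\cdot|^2$, and Proposition 5.2 completes the proof. □

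### A.3 Adding a regularizer and a tilt

*Proof of Corollary 7.2.* For $v=\lambda\hat\theta$, the added term is $\frac\lambda2|\theta-\hat\theta|^2$ up to a constant. It makes $\hat\theta$ a nondegenerate minimizer on $\mathcal M$. For every nearby $v$, the implicit function theorem gives a nearby rest point, with $\mathcal Z$ a singleton.

If $v$ is close enough to $\lambda\hat\theta$, the added gradient has norm at most $\varepsilon^2$ on a small ball about that rest point. Hence (4.4) and the proof of (2.3) remain valid there. Section 6 applies with $\varrho$ reduced accordingly. □
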